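# A Tight Volume–Margin Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine how far the volume of version space controls the generalisation error of the support vector machine (SVM). Suppose that $m$ training examples in the unit ball are separated with margin $\gamma$, and that a fraction $p$ of all linear classifiers is consistent with them. We show that the error of the hard margin SVM is at most of order $\sqrt{\ln(1/p)}/(\gamma m)$, with high probability and in any dimension. This is the geometric mean of the optimal margin bound and the PAC-Bayesian volume bound, and it is linear rather than quadratic in the inverse margin. A version that is sharper by logarithmic factors is tight up to a universal constant. As a consequence we obtain the worst case error in terms of the volume alone. On normalised feature vectors it is of order $1/(mp\ln(1/p))$, whereas the centre of mass of version space achieves $\ln(1/p)/m$. Without normalisation, the error can be $1/4$ at arbitrarily large sample sizes although $p$ stays above a constant.**

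Index Terms—**Bayes Point, Generalisation Error Bound, Margin, Normalisation, PAC-Bayesian Framework, Support Vector Machine, Version Space, Volume Ratios**

## I. Introduction

There are two established explanations of why a linear classifier can generalise in a feature space of very high dimension. The first is the *margin*. Bounds valid for all classifiers with a large margin go back to Shawe-Taylor et al. [1] and are now known up to constants [2], [3]. For the classifier of maximal margin, the *support vector machine* (SVM), leave-one-out arguments give an expected error of order $1/(\gamma^2m)$ [4], with refinements in terms of the span of the support vectors [5]. Hanneke and Kontorovich [6] recently proved that this rate holds with high probability. As a function of the margin alone it cannot be improved.

The second explanation is the *volume* $p$ of version space, the set of classifiers consistent with the sample. By a theorem of McAllester [7], a random consistent classifier has error about $\ln(1/p)/m$. The centre of mass of version space, computed by the Bayes point machine [8], [9], inherits this guarantee through convexity [10], [11].

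Herbrich and Graepel [12] connected the two explanations. They bounded the error of a classifier through the volume of the largest ball around it that fits into version space. They concluded that volume is the fundamental quantity and that the margin is a crude substitute for it, and they advised normalising the feature vectors before training an SVM. However, their bound involves only the inscribed ball, which is determined by the normalised margin and the dimension. It is also known from examples that the SVM can be poorly placed in an elongated version space [9]. This suggests a question that, to our knowledge, has not been studied: *does the SVM benefit from the volume of the whole version space, and by how much?*

The main contribution of this paper is an answer that is exact up to a universal constant. Apart from logarithmic factors, the complexity term of the SVM is the geometric mean of $1/\gamma^2$ and $\ln(1/p)$ whenever the latter is the smaller. The improvement over [6] can therefore be as large as a square root. The geometrical reason is that a large version space forces the data to lie close to a subspace of low dimension, at distances bounded by a *linear* function of the data point.

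Sections II and III recall the margin bound and develop the PAC-Bayesian tool that we need. Section IV contains the main result. Its proof uses two geometrical statements and a counting argument, which are proved in the appendix. The counting argument extends the method of [6]. In Section V we give matching lower bounds and determine the effect of normalisation.

Vectors are written in bold, $\mathbf I$ is the indicator function and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive universal constants, whose values may change between statements, and $a\lesssim b$ means $a\le Cb$.

## II. A Margin Bound for the SVM

Examples $(x,y)$ with $y\in\{-1,+1\}$ are drawn i.i.d. from an unknown distribution, and $\boldsymbol\phi$ maps inputs to a feature space $\ell_2^n$. None of our upper bounds depends on $n$.¹ Only the signed feature vectors $\mathbf x=y\boldsymbol\phi(x)$ matter, so we write the training sample as $\boldsymbol z=(\mathbf x_1,\dots,\mathbf x_m)$. **We assume throughout that $\|\mathbf x\|\le1$ almost surely**, and call the data *normalised* if $\|\mathbf x\|=1$ almost surely. The generalisation error of a weight vector is
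$$R[\mathbf w]:=\mathbf P_{\mathbf x}(\langle\mathbf w,\mathbf x\rangle\le0).$$

Version space is the open convex cone
$$V(\boldsymbol z):=\{\mathbf w\mid\langle\mathbf w,\mathbf x_i\rangle>0\text{ for all }i\},$$
and $\boldsymbol z$ is *separable* if this cone is non-empty. In that case the classical and the normalised margin of the sample are
$$\gamma:=\max_{\|\mathbf w\|=1}\min_i\langle\mathbf w,\mathbf x_i\rangle,\qquad \Gamma:=\max_{\|\mathbf w\|=1}\min_i\frac{\langle\mathbf w,\mathbf x_i\rangle}{\|\mathbf x_i\|}.$$
We have $\gamma\le\Gamma\le1$, and $\gamma=\Gamma$ for normalised data.

The SVM solution $\mathbf u=\mathbf u(\boldsymbol z)$ is the shortest vector with $\langle\mathbf u,\mathbf x_i\rangle\ge1$ for all $i$. Among the vectors satisfying these constraints it is characterised by the Karush–Kuhn–Tucker conditions
$$\mathbf u=\sum_i\alpha_i\mathbf x_i,\qquad\alpha_i\ge0,\qquad\alpha_i>0\Rightarrow\langle\mathbf u,\mathbf x_i\rangle=1.\tag{1}$$
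In particular, $\sum_i\alpha_i=\|\mathbf u\|^2=\gamma^{-2}$. The following result is due to Hanneke and Kontorovich [6, Theorem 2.1].

**Theorem 1.** *For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, if $\boldsymbol z$ is separable then*
$$R[\mathbf u]\le\frac{648}m\left(\frac1{\gamma^2}+\ln\frac1\delta\right).$$

This bound says nothing once $\gamma<1/\sqrt m$. Two nearly opposite signed examples suffice to produce such a margin, even if version space is wide in every other direction.

## III. PAC-Bayesian Analysis

Let $\mathsf N$ be the standard Gaussian measure on weight vectors $\mathbf g$. For a separable sample put
$$p:=\mathsf N(V(\boldsymbol z)),\qquad L:=\ln\frac1p,\qquad\mathsf Q:=\mathsf N(\,\cdot\mid V(\boldsymbol z)),\qquad\mathbf b:=\mathbf E_{\mathsf Q}[\mathbf g].$$
Since $V(\boldsymbol z)$ is a cone, $p\le1/2$ is the fraction of the unit sphere that it occupies, as in [12]. Likewise, $\mathbf b$ is a positive multiple of the centre of mass of version space on the sphere.

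We use two facts about $\mathsf Q$. First, Jensen's inequality gives, for every $\mathsf Q$-integrable $f$,
$$p\exp(\mathbf E_{\mathsf Q}[f])\le\mathbf E_{\mathsf N}\left[\mathbf I_{V(\boldsymbol z)}e^f\right].\tag{2}$$
Second, $\mathsf Q$ has a log-concave density. Any half-space containing the mean of such a density has probability at least $1/e$ [13, Lemma 5.12], so that
$$\mathsf Q\big(\langle\mathbf g,\mathbf x\rangle\le\langle\mathbf b,\mathbf x\rangle\big)\ge1/e\qquad\text{for all }\mathbf x.\tag{3}$$

We shall examine the SVM only on test points that almost all of version space classifies correctly.

**Definition 2.** For an integer $j\ge1$ the *consensus set* of a separable sample is
$$U_j(\boldsymbol z):=\{\mathbf x\mid\mathsf Q(\langle\mathbf g,\mathbf x\rangle\le0)\le1/j\}.$$

This set contains the training examples and is invariant under positive scaling. It also contains most test points. To show this we apply McAllester's argument [7] to $j$ classifiers at once, a device used for averaging classifiers in [14].

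**Lemma 3.** *For every distribution, every $j$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, if $\boldsymbol z$ is separable then*
$$\mathbf P_{\mathbf x}(\mathbf x\notin U_j(\boldsymbol z))\le\frac2m\left(jL+\ln\frac1\delta\right).$$

*Proof:* Let $\epsilon(\mathbf g_1,\dots,\mathbf g_j)$ be the probability that at least one of $j$ given classifiers errs on a random example. All of them lie in $V(\boldsymbol z)$ with probability $(1-\epsilon)^m\le e^{-m\epsilon}$. Hence $\int_{V(\boldsymbol z)^j}e^{m\epsilon}\,d\mathsf N^j$ has expectation at most one, and it is at most $1/\delta$ with probability at least $1-\delta$.

By Jensen's inequality this integral is at least $p^j\exp(m\mathbf E_{\mathsf Q^j}[\epsilon])$. It remains to note that
$$\mathbf E_{\mathsf Q^j}[\epsilon]=\mathbf E_{\mathbf x}\left[1-\big(1-\mathsf Q(\langle\mathbf g,\mathbf x\rangle\le0)\big)^j\right]\ge(1-e^{-1})\,\mathbf P_{\mathbf x}(\mathbf x\notin U_j(\boldsymbol z)).\qquad\blacksquare$$

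By (3), $\langle\mathbf b,\mathbf x\rangle>0$ on $U_j(\boldsymbol z)$ whenever $j\ge3$. Lemma 3 therefore gives the familiar type of bound for the centre of mass (compare [11]),
$$R[\mathbf b]\le\frac2m\left(3L+\ln\frac1\delta\right).\tag{4}$$
The SVM, in contrast, can err inside the consensus set, and our task is to bound the probability of these errors.

## IV. A Volume–Margin Bound

For $1\le\lambda\le K$ define
$$\Psi(K,\lambda):=\sqrt K\,\min\left\{\sqrt{\frac\lambda\ell},\ \frac\lambda\ell\right\},\qquad t:=\frac K\lambda,\qquad\ell:=\ln(et).\tag{5}$$
Because $\lambda,\ell\ge1$, we have
$$\frac\lambda2\le\frac{\lambda\sqrt t}\ell\le\Psi(K,\lambda)\le\sqrt{K\lambda}.\tag{6}$$

**Theorem 4.** *For every distribution and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If $\boldsymbol z$ is separable, then for all $1\le\lambda\le K$ such that*
$$\frac1{\gamma^2}\le K\qquad\text{and}\qquad\ln\frac\Gamma p\le\lambda,\tag{7}$$
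*the generalisation error of the SVM satisfies*
$$R[\mathbf u]\le\frac Cm\left(\Psi(K,\lambda)+\ln\frac1\delta\right).\tag{8}$$

*Proof:* First fix $K$, $\lambda$ and $\delta'\in(0,1)$, and let $A$ be the set of separable samples satisfying (7). Since $1/\Gamma\le\sqrt K$ and $\ln K=\ln\lambda+\ln t\le\lambda\ell$, every sample in $A$ has $L\le2\lambda\ell$. Put
$$r:=\sqrt{1+\frac{\ln t}{28}},\qquad j:=\lceil e^{7r^2}\rceil,\qquad d:=4j\lambda\ell,\qquad\beta:=\frac{3\sqrt\lambda}r .$$

Let $\boldsymbol z\in A$. Lemma 8 gives $\|\mathbf b\|^2\le4(\lambda+\ln2)\le9\lambda$. By Theorem 9 there is therefore a subspace $F$ such that, with $\mathbf h:=\mathbf b/r$,
$$\dim F\le d,\qquad\|\mathbf h\|\le\beta,\qquad\operatorname{dist}(\mathbf x,F)\le\langle\mathbf h,\mathbf x\rangle\ \text{ for all }\mathbf x\in U_j(\boldsymbol z).\tag{9}$$

We split the error as
$$R[\mathbf u]\le\mathbf P_{\mathbf x}(\mathbf x\notin U_j(\boldsymbol z))+R',\qquad R':=\mathbf P_{\mathbf x}\big(\mathbf x\in U_j(\boldsymbol z),\ \langle\mathbf u,\mathbf x\rangle\le0\big).$$
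By Lemma 3, outside an event of probability $\delta'$, the first term is at most $(d+2\ln(1/\delta'))/m$ for $\boldsymbol z\in A$.

To bound $R'$ we use a ghost sample, as in [6]. Draw a pool of $m+q$ examples. For a set $B$ of $q$ indices let $\boldsymbol z_{-B}$ be the sample formed by the other $m$ examples. Let $\mathcal F$ consist of those $B$ for which $\boldsymbol z_{-B}\in A$ and every example indexed by $B$ lies in $U_j(\boldsymbol z_{-B})$ and is misclassified by $\mathbf u(\boldsymbol z_{-B})$. By exchangeability,
$$\mathbf E\left[\mathbf I_{\boldsymbol z\in A}(R')^q\right]=\binom{m+q}q^{-1}\mathbf E|\mathcal F|\le\left(\frac qm\right)^q\mathbf E|\mathcal F|.\tag{10}$$

If $\mathcal F$ has a member $B_0$, then the *entire pool* lies in $U_j(\boldsymbol z_{-B_0})$. Thus (9) supplies a single pair $(F,\mathbf h)$ that serves all $m+q$ examples. Theorem 11 now gives $|\mathcal F|\le e^{M+2q}$, where
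$$M:=7\min\{\beta,\beta^2\}\sqrt K+12d\ln\big(e(1+K/d)\big).$$
Choose $q:=\lceil M+\ln(1/\delta')\rceil$. By (10) and Markov's inequality,
$$\mathbf P\left(\boldsymbol z\in A,\ R'>e^3q/m\right)\le e^{M-q}\le\delta'.$$

We next check that $d\le M\lesssim\Psi(K,\lambda)$. As $r^2\ge\ell/28$, we have $\beta\le16\sqrt{\lambda/\ell}$, which bounds the first term of $M$. For the second, $j\lesssim t^{1/4}$ and $K/d\le t$, so by (6)
$$d\ln\big(e(1+K/d)\big)\lesssim\lambda t^{1/4}\ell^2\lesssim\lambda\sqrt t/\ell\le\Psi(K,\lambda).$$
This proves (8) on $A$, with $\delta'$ in place of $\delta$, outside an event of probability $2\delta'$.

Finally, apply this to all pairs $1\le\lambda\le K$ of powers of two, with $\delta'=\delta/(8K\lambda)$. The failure probabilities sum to at most $\delta$. The additional term is $\ln(8K\lambda)\lesssim\lambda\ell\lesssim\Psi(K,\lambda)$. Rounding arbitrary $K$ and $\lambda$ up to powers of two preserves (7) and the inequality $\lambda\le K$, and it increases $\Psi$ by a factor of at most ten. ∎

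The theorem has a simple weaker form. Take $K=\gamma^{-2}$ and $\lambda=2L$ if $2L\le K$, and use Theorem 1 otherwise. Then, with probability at least $1-\delta$, a separable sample satisfies
$$R[\mathbf u]\le\frac Cm\left(\frac{\sqrt{\ln(1/p)}}\gamma+\ln\frac1\delta\right).\tag{11}$$
The complexity term is the geometric mean of those in Theorem 1 and in (4). Since $\Psi(K,K)=K$, Theorem 4 meets Theorem 1 at $\lambda=K$, and it is of smaller order whenever $\lambda/K\to0$. For example, if $p$ is only polynomially small in $m$, then (11) tends to zero for all margins $\gamma\gg\sqrt{\ln m}/m$, whereas Theorem 1 requires $\gamma\gg1/\sqrt m$.

## V. Worst Case Study

### A. Tightness of the Bound

Let $\mathbf a,\mathbf f,\mathbf e_0,\dots,\mathbf e_k$ be orthonormal. Let $0<\varepsilon\le1/2$ and $\rho>0$, and put $\theta:=(2+\rho^2)^{-1/2}$. We use two *anchors* $\mathbf v_\pm$ and $k$ further unit vectors,
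$$\mathbf v_\pm:=\varepsilon\mathbf a\pm\nu\mathbf f,\qquad\mathbf v_i:=\theta(\mathbf e_0-\mathbf a+\rho\mathbf e_i),\quad1\le i\le k.\tag{12}$$
In the *normalised version* $\nu=\sqrt{1-\varepsilon^2}$, and in the *unnormalised version* $\nu=0$. The anchors cost little volume, but they pull the SVM far in the direction $\mathbf a$, which lowers its score on all other points.

**Lemma 5.** *Suppose that a sample from (12) contains both anchors and exactly $s$ distinct points $\mathbf v_i$.*

1. *On every $\mathbf v_i$ not in the sample, $\langle\mathbf u,\mathbf v_i\rangle=(s-\rho^2\theta/\varepsilon)/(s+\rho^2)$.*
2. *We have $\varepsilon^{-2}\le\gamma^{-2}\le\varepsilon^{-2}+(1/\varepsilon+1/\theta)^2$.*
3. *For $\tau>0$ let $p_\tau:=\frac18\Phi(-2-\rho\tau)\exp(-ke^{-\tau^2/2})$. Then $p\ge p_\tau$ in the unnormalised version, and $p\ge\varepsilon p_\tau/3\ge\Gamma p_\tau/3$ in the normalised version.*

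*Proof:* Let $J$ index the observed points $\mathbf v_i$, and put $\alpha:=(1+\theta/\varepsilon)/(\theta^2(s+\rho^2))$. The vector
$$\frac{\mathbf a}\varepsilon+\alpha\theta\Big(s\mathbf e_0+\rho\sum_{i\in J}\mathbf e_i\Big)=\alpha\sum_{i\in J}\mathbf v_i+\frac{1/\varepsilon+\alpha\theta s}{2\varepsilon}(\mathbf v_++\mathbf v_-)$$
has score one on every training example, so by (1) it equals $\mathbf u$. Its score on an unobserved point is $1-\alpha\theta^2\rho^2$, which is the first claim.

The vector
$$\mathbf w^*:=\mathbf a/\varepsilon+(1/\varepsilon+1/\theta)\mathbf e_0$$
has score one on all points of (12). The average of the anchors has length $\varepsilon$, so $\gamma\le\varepsilon$. This gives the second claim.

A vector $\mathbf g$ lies in version space if its coordinates satisfy
$$1\le g_{\mathbf a}\le2,\qquad g_0>2+\rho\tau,\qquad g_i>-\tau\ \ (1\le i\le k),\qquad|g_{\mathbf f}|<\varepsilon,$$
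and the last condition is unnecessary if $\nu=0$. Under $\mathsf N$ these events are independent. The first has probability at least $1/8$ and the last at least $\varepsilon/3$. The third claim follows from $\Phi(\tau)\ge1-\frac12e^{-\tau^2/2}\ge\exp(-e^{-\tau^2/2})$. ∎

**Theorem 6.** *There is a universal constant $\lambda_0$ such that for all $\lambda_0\le\lambda\le K$ and $m\ge8$ there are two linearly separable distributions with the following property. With probability at least $1/2$,*
$$\gamma^{-2}\le K\qquad\text{and}\qquad R[\mathbf u]\ge\min\left\{\frac14,\ \frac{\Psi(K,\lambda)}{480\,m}\right\},$$
*and on the same event*

- *$\ln(\Gamma/p)\le\lambda$ for the first distribution, which is normalised;*
- *$\ln(1/p)\le\lambda$ for the second distribution.*

*Proof:* We use the two versions of (12) with
$$\varepsilon:=\frac4{\sqrt K},\qquad\rho:=\frac12\sqrt{\frac\lambda\ell},\qquad k:=\left\lfloor\frac{\rho^2\theta}\varepsilon\right\rfloor,\qquad\tau:=\sqrt\ell.$$
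We have $\min\{\rho,\rho^2\}/\sqrt3\le\rho^2\theta\le\rho$. Together with (6), this shows that for large $\lambda_0$
$$\Psi(K,\lambda)/30\le k\le\lambda\sqrt t/8.$$

Give each $\mathbf v_i$ the mass $\min\{1/(2k),1/(8m)\}$ and divide the remaining mass equally between the anchors. Then $\mathbf E[s]\le k/8$. Hence, with probability at least $1-\frac14-2(\frac34)^8>\frac12$, both anchors occur and $s\le k/2$. On this event Lemma 5 shows that the SVM misclassifies every unobserved $\mathbf v_i$. These points have total mass at least $\min\{1/4,k/(16m)\}$.

For large $\lambda_0$ we have $1/\theta\le\sqrt{2+K/4}\le0.6\sqrt K$, and the second part of the lemma gives $\gamma^{-2}\le K$. Finally, $\rho\tau=\sqrt\lambda/2$ and $ke^{-\tau^2/2}\le\lambda/8$. Since $\Phi(-x)\ge e^{-(x+1)^2/2}/\sqrt{2\pi}$ for $x\ge0$, we obtain
$$\ln(3/p_\tau)\le\lambda/4+C\sqrt\lambda\le\lambda.$$
The third part of the lemma completes the proof. ∎

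The confidence term in (8) is also necessary. Take two orthogonal unit vectors, one of mass $\ln(1/\delta)/(2m)\le1/2$. With probability at least $\delta$ that vector is not observed, and it is then misclassified although $\gamma=1$ and $p=1/2$.

### B. The Effect of Normalisation

Rescaling individual feature vectors changes neither version space nor the error of any fixed classifier, but it does change the SVM solution. In the worst case it decides whether volume gives the SVM any guarantee.

**Corollary 7.**

1. *For every normalised distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, a separable sample satisfies*
$$R[\mathbf u]\le\frac Cm\left(\frac1{p\ln(1/p)}+\ln\frac1\delta\right).$$
2. *For all sufficiently small $p_0$ and all $m\ge8$ there is a normalised distribution such that, with probability at least $1/2$,*
$$p\ge p_0\qquad\text{and}\qquad R[\mathbf u]\ge\min\left\{\frac14,\ \frac c{m\,p_0\ln(1/p_0)}\right\}.$$
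3. *For all $m\ge8$ there is an unnormalised distribution such that, with probability at least $1/2$, we have $p\ge e^{-\lambda_0}$ and $R[\mathbf u]\ge1/4$.*

*Proof:* For the first part we work on the event that (8) and (11) both hold with confidence parameter $\delta/2$. Put $K:=\Gamma^{-2}$ and $\lambda:=\ln(2e\Gamma/p)$. Then $\lambda\ge1$ by Lemma 8, and $\sqrt K=2e^{1-\lambda}/p$.

If $\lambda\ge L/2$, then $\sqrt{KL}\le2e^{1-L/2}\sqrt L/p\lesssim1/(pL)$, and we use (11). If $\lambda<L/2$, then $K\ge e^L$, so that $\lambda\le K$ and $\ell\ge L/2$. In this case we use (8) with
$$\Psi(K,\lambda)\le\frac{\sqrt K\lambda}\ell\le\frac{4\lambda e^{1-\lambda}}{pL}\le\frac4{pL}.$$

For the second part take the first distribution of Theorem 6 with $\lambda=\lambda_0$ and $\sqrt K=e^{-\lambda_0}/p_0$. Then $p\ge\Gamma e^{-\lambda_0}\ge p_0$ and $\Psi\ge\sqrt K/\ell\ge c/(p_0\ln(1/p_0))$.

For the third part take the second distribution with $\lambda=\lambda_0$ and $K$ so large that $\Psi\ge120m$. ∎

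At fixed confidence, the guarantees that follow from the volume alone are therefore as follows.

| Classifier | Error guaranteed by volume $p$ |
|---|---|
| Centre of mass | $O\big(\ln(1/p)/m\big)$ |
| SVM on normalised data | $\Theta\big(\min\{1,\ 1/(mp\ln(1/p))\}\big)$ |
| SVM on unnormalised data | none that tends to zero with $m$ |

On the distributions in the third part of the corollary, normalising the data reduces the error from at least $1/4$ to $O(1/m)$.

## VI. Discussion and Conclusion

The volume of version space does control the error of the SVM, but much more weakly than it controls the error of the centre of mass. The advice of [12] to normalise is justified in the worst case, since without it no vanishing bound in terms of volume exists. Even after normalisation, the SVM may need exponentially more examples than the centre of mass.

Theorem 4 can be informative when the usual bounds are not. Take the normalised version of (12), with the masses used in Theorem 6, and set $\rho=1$, $k=m$ and $\varepsilon=m^{-2/3}$. Both the dimension and the number of support vectors are of order $m$, so compression bounds such as those of [15] do not tend to zero. Theorem 1 is trivial. Lemma 5 with $\tau^2=2\ln k$ gives $L=O(\ln m)$, and (8) is $O(m^{-1/3})$.

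The theorem is specific to the *maximiser* of the margin. In the same family take $\rho=1$, $k=\lfloor\varepsilon^{-2}\rfloor$ and $m\ge\max\{k,8\}$, so that $L=O(\ln(1/\varepsilon))$. The vector $\mathbf w^*-2\sqrt3\sum_{i\notin J}\mathbf e_i$ has score one on the sample and squared length at most $17/\varepsilon^2$. When both anchors occur, its margin is thus within a factor of five of the maximum. Yet it errs on every unobserved $\mathbf v_i$, and with probability at least $1/2$ its error is of order $1/(\gamma^2m)$. No bound that is uniform over classifiers of comparable margin could therefore give (11).

Our results concern the hard margin SVM without a bias term. We have not optimised the constants, and those produced by the proof are too large for numerical model selection. Usable constants and an extension to soft margins remain open.

## Appendix

We prove here the three statements used in Theorem 4. The first two concern a fixed separable sample, and the third a fixed pool of examples.

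### The Length of the Centre of Mass

The inequality $p\le e^{-\|\mathbf b\|^2/2}$ is classical. It is also known that $p\lesssim\Gamma$, with the sharp form due to Bezdek and Schneider [16]. We need the two effects together.

**Lemma 8.** *Every separable sample satisfies $p\le2\Gamma\exp(-\|\mathbf b\|^2/4)$.*

*Proof:* Write $s:=\|\mathbf b\|$, which is positive because $\langle\mathbf b,\mathbf x_i\rangle>0$. Inequality (2) with $f=\langle\mathbf b,\mathbf g\rangle$ gives $p\le e^{-s^2/2}$. This settles the case $\Gamma\ge1/2$.

Let $\Gamma<1/2$. By the definition of $\Gamma$, some training direction $\hat{\mathbf x}=\mathbf x_i/\|\mathbf x_i\|$ has $0<\mu:=\langle\mathbf b,\hat{\mathbf x}\rangle\le\Gamma s$. The vector $\mathbf a:=\mathbf b-\mu\hat{\mathbf x}$ is orthogonal to $\hat{\mathbf x}$ and has $\|\mathbf a\|^2\ge3s^2/4$.

Apply (2) to $f=\langle\mathbf a,\mathbf g\rangle-\langle\hat{\mathbf x},\mathbf g\rangle/\mu$. The two terms are independent under $\mathsf N$, and $\langle\hat{\mathbf x},\mathbf g\rangle>0$ on version space. Hence
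$$p\,e^{\|\mathbf a\|^2-1}\le e^{\|\mathbf a\|^2/2}\int_0^\infty\frac{e^{-x/\mu}}{\sqrt{2\pi}}\,dx=\frac{\mu\,e^{\|\mathbf a\|^2/2}}{\sqrt{2\pi}}.$$
Thus $p\le(e/\sqrt{2\pi})\,\Gamma s\,e^{-3s^2/8}$, and the lemma follows from $se^{-s^2/8}\le2/\sqrt e$. ∎

### The Shape of the Consensus Set

**Theorem 9.** *Let $r\ge1$ and $j\ge e^{7r^2}$. For every separable sample there is a subspace $F$ of dimension at most $2jL$ such that*
$$\operatorname{dist}(\mathbf x,F)\le\frac{\langle\mathbf b,\mathbf x\rangle}r\qquad\text{for all }\mathbf x\in U_j(\boldsymbol z).\tag{13}$$

*Proof:* Start from $F_0=\{\mathbf 0\}$. If $F_{i-1}$ violates (13) at some $\mathbf y_i\in U_j(\boldsymbol z)$, let $F_i$ be the span of $F_{i-1}$ and $\mathbf y_i$. By (3) we have $\langle\mathbf b,\mathbf y_i\rangle>0$, so $\mathbf y_i\notin F_{i-1}$. After rescaling we may assume
$$\operatorname{dist}(\mathbf y_i,F_{i-1})=1,\qquad\langle\mathbf b,\mathbf y_i\rangle<r.$$
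It suffices to show that if $k$ such steps are possible, then $k\le2jL$.

Put $X_i:=\langle\mathbf g,\mathbf y_i\rangle$ and $\epsilon:=7/j<0.007$. The standard Gaussian tail estimate gives
$$\Phi(-r-1)\ge\Phi(-2r)\ge\frac{2r}{1+4r^2}\frac{e^{-2r^2}}{\sqrt{2\pi}}\ge\frac{e^{-2r^2}}{7r}\ge14e^{-7r^2}\ge2\epsilon.\tag{14}$$
We compare $\mathsf Q$ and $\mathsf N$ on the test function
$$\chi(x):=(1+\epsilon)^{\mathbf I_{x\le r}}\,2^{-\mathbf I_{x\le0}}\ \le\ 1+\epsilon\,\mathbf I_{x\le r}-\tfrac12\mathbf I_{x\le0}.$$

Under $\mathsf Q$, the event $X_i\le r$ has probability at least $1/e$ by (3), while $X_i\le0$ has probability at most $1/j$. Therefore
$$\mathbf E_{\mathsf Q}[\ln\chi(X_i)]\ge\frac{\ln(1+\epsilon)}e-\frac{\epsilon\ln2}7\ge0.26\,\epsilon.$$

Under $\mathsf N$, conditionally on $X_1,\dots,X_{i-1}$, the variable $X_i$ is Gaussian with variance one and some mean $\mu$. The conditional expectation of $\chi(X_i)$ is at most
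$$1+\epsilon\,\Phi(r-\mu)-\tfrac12\Phi(-\mu).$$
If $\mu\le r+1$, this is at most one by (14). If $\mu>r+1$, it is at most $1+\epsilon\Phi(-1)\le e^{0.16\epsilon}$. Consequently $\mathbf E_{\mathsf N}\big[\prod_{i\le k}\chi(X_i)\big]\le e^{0.16\epsilon k}$.

Now (2) with $f=\sum_{i\le k}\ln\chi(X_i)$ yields $-L+0.26\epsilon k\le0.16\epsilon k$. Thus $k\le10L/\epsilon\le2jL$. ∎

### Counting Deletion Sets

Fix $\mathbf x_1,\dots,\mathbf x_N$ in the unit ball, a number $K\ge1$ and an integer $q$. Following [6], call a set $B$ of $q$ indices a *deletion set* if the remaining examples are separable and their SVM solution $\mathbf u_B$ satisfies
$$\|\mathbf u_B\|^2\le K,\qquad\langle\mathbf u_B,\mathbf x_i\rangle\le0\ \text{ for all }i\in B.$$
The scores of $\mathbf u_B$ determine $B$, so $B\mapsto\mathbf u_B$ is injective. For each $B$ fix coefficients $\alpha_i(B)$ as in (1), with $\alpha_i(B)=0$ for $i\in B$.

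Hanneke and Kontorovich bound the number of deletion sets by $e^{8K+2q}$. They reveal a random deletion set one index at a time and charge the entropy of each answer to a decrease in the variance of $\mathbf u_B$. The next lemma adapts their step to an arbitrary Euclidean norm. The new ingredients, which come in Theorem 11, are a norm suited to (13), a second potential function and an initial noisy observation of $\mathbf u_B$.

For a random deletion set $B$ write
$$\bar{\mathbf u}:=\mathbf E[\mathbf u_B],\qquad\bar\alpha_i:=\mathbf E[\alpha_i(B)],\qquad D:=\mathbf E\|\mathbf u_B-\bar{\mathbf u}\|^2,$$
and let $\mathsf H$ denote Shannon entropy in nats. For $\kappa>0$ define
$$G_\kappa(w):=\int_0^w\ln\left(1+\frac{\kappa^2}{x^2}\right)dx=w\ln\left(1+\frac{\kappa^2}{w^2}\right)+2\kappa\arctan\frac w\kappa.$$
This function is increasing, concave and bounded by $\pi\kappa$.

**Lemma 10.** *Let $\|\cdot\|_\circ$ be a norm induced by an inner product, and suppose that its dual norm satisfies $\|\mathbf x_i\|_*\le1$ for all $i$. Let $B$ be a non-constant random deletion set, and put*
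$$W:=\mathbf E\|\mathbf u_B-\bar{\mathbf u}\|_\circ^2,\qquad S:=\sum_i\bar\alpha_i\|\mathbf x_i\|_*.$$
*If $WS\le2\kappa D$, then there is an index $i$ such that $\xi:=\mathbf I_{i\in B}$ has mean $\eta\in(0,1)$ and*
$$\mathsf H(\xi)\le2\eta+G_\kappa(W)-\mathbf E[G_\kappa(W_\xi)].$$
*Here $W_\xi$ is the value of $W$ for the conditional law of $B$ given $\xi$.*

*Proof:* Injectivity gives $D,W>0$. By (1),
$$D=\mathbf E\|\mathbf u_B\|^2-\|\bar{\mathbf u}\|^2=\sum_i\bar\alpha_i\big(1-\langle\bar{\mathbf u},\mathbf x_i\rangle\big).$$
Hence some $i$ with $\bar\alpha_i>0$ satisfies
$$1-\langle\bar{\mathbf u},\mathbf x_i\rangle\ge D\|\mathbf x_i\|_*/S>0.\tag{15}$$
For this index $\eta<1$ because $\bar\alpha_i>0$, and $\eta>0$ because the mean score is below one.

Let $\mathbf v:=\mathbf E[\mathbf u_B\mid\xi=0]-\mathbf E[\mathbf u_B\mid\xi=1]$ and $s:=\|\mathbf v\|_\circ$. Since $\langle\mathbf v,\mathbf x_i\rangle\ge1$, we have $s\ge1$. Since $\bar{\mathbf u}=\mathbf E[\mathbf u_B\mid\xi=0]-\eta\mathbf v$, the left side of (15) is at most $\eta s\|\mathbf x_i\|_*$. Therefore
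$$\eta s\ge D/S\ge W/(2\kappa).$$

The law of total variance gives $\mathbf E[W_\xi]=W-\eta(1-\eta)s^2$. By concavity,
$$G_\kappa(W)-\mathbf E[G_\kappa(W_\xi)]\ge\eta(1-\eta)s^2\ln(1+\kappa^2/W^2)\ge0.\tag{16}$$
We use $\mathsf H(\xi)\le\eta\ln(e/\eta)$. For $\eta\ge1/e$ this is at most $2\eta$, and the claim follows. For $\eta<1/e$, Bernoulli's inequality and $s\ge1$ give
$$\mathsf H(\xi)-2\eta\le\eta\ln\frac1{e\eta}\le\eta\ln\frac{\kappa s}W\le\frac\eta2\ln\left(1+\frac{\kappa^2s^2}{W^2}\right)\le\frac{\eta s^2}2\ln\left(1+\frac{\kappa^2}{W^2}\right).$$
As $1-\eta\ge1/2$, the claim again follows from (16). ∎

**Theorem 11.** *Let $d,\beta>0$. Suppose that a subspace $F$ and a vector $\mathbf h$ satisfy $\dim F\le d$, $\|\mathbf h\|\le\beta$ and $\operatorname{dist}(\mathbf x_i,F)\le\langle\mathbf h,\mathbf x_i\rangle$ for all $i$. Then every non-empty family $\mathcal F$ of deletion sets satisfies*
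$$\ln|\mathcal F|\le7\min\{\beta,\beta^2\}\sqrt K+12d\ln\big(e(1+K/d)\big)+2q.$$

*Proof:* For a random deletion set let $f\in[0,q]$ be $q$ minus the number of indices that belong to $B$ almost surely. Conditioning on a bit $\xi$ from Lemma 10 strictly reduces the support of $B$ and gives $\mathbf E[f_\xi]\le f-\eta$. Moreover, $\mathsf H(B)=\mathsf H(\xi)+\mathsf H(B\mid\xi)$.

*Step 1: the original norm.* For $\|\cdot\|_\circ=\|\cdot\|$ we have $W=D$ and $S\le K$, so Lemma 10 applies with $\kappa=K$ to every non-constant $B$. Induction on the size of the support, starting from constant $B$, shows that every random deletion set satisfies
$$\mathsf H(B)\le G_K(D)+2f.\tag{17}$$

*Step 2: an adapted norm.* Let $\Pi$ be the orthogonal projection onto $F$. Put
$$\Lambda:=1+\frac Kd,\qquad\omega:=\min\{1,\beta\},\qquad\sigma:=\frac1\Lambda+\omega,\qquad\kappa:=\sigma\left(\frac K\Lambda+\beta\sqrt K\right),$$
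and define
$$\|\mathbf v\|_\circ^2:=\sigma^2\left(\Lambda^2\|\Pi\mathbf v\|^2+\|\mathbf v-\Pi\mathbf v\|^2\right).$$
Since $\operatorname{dist}(\mathbf x_i,F)\le\omega$, we have
$$\|\mathbf x_i\|_*\le\sigma^{-1}\big(1/\Lambda+\operatorname{dist}(\mathbf x_i,F)\big)\le1.$$
Because the bound on the distances is linear, it can be summed against the dual coefficients:
$$\sum_i\bar\alpha_i\operatorname{dist}(\mathbf x_i,F)\le\langle\mathbf h,\bar{\mathbf u}\rangle\le\beta\sqrt K.$$
Together with $\sum_i\bar\alpha_i\le K$, this gives $S\le\kappa/\sigma^2$.

Let $T:=\Lambda^2\mathbf E\|\Pi(\mathbf u_B-\bar{\mathbf u})\|^2$, so that $W\le\sigma^2(T+D)$. We claim that every random deletion set satisfies
$$\mathsf H(B)\le G_\kappa(W)+G_K(T)+2f.\tag{18}$$
We again use induction on the size of the support. If $D\le T$, which includes the case of constant $B$, then (18) follows from (17). Otherwise $W\le2\sigma^2D$, so $WS\le2\kappa D$ and Lemma 10 supplies a bit $\xi$. The induction hypothesis gives
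$$\mathsf H(B)\le\mathsf H(\xi)+\mathbf E[G_\kappa(W_\xi)]+\mathbf E[G_K(T_\xi)]+2(f-\eta).$$
Since $\mathbf E[T_\xi]\le T$, Jensen's inequality gives $\mathbf E[G_K(T_\xi)]\le G_K(T)$. Inserting the bound of Lemma 10 proves (18).

*Step 3: a noisy observation.* Let $B$ be uniform on $\mathcal F$, and let
$$\mathbf Y:=\Lambda\Pi\mathbf u_B+\mathbf g_F,$$
where $\mathbf g_F$ is an independent standard Gaussian vector in $F$. The signal has squared length at most $\Lambda^2K$. By the capacity formula for the Gaussian channel [17], and because $x\ln(1+a/x)$ increases in $x$, the mutual information satisfies
$$\mathsf H(B)-\mathsf H(B\mid\mathbf Y)\le\frac d2\ln\left(1+\frac{\Lambda^2K}d\right)\le\frac{3d}2\ln\Lambda.$$

In mean square, the conditional mean estimates the signal at least as well as $\mathbf Y$ does. Hence $\mathbf E[T_{\mathbf Y}]\le\mathbf E\|\mathbf g_F\|^2\le d$. Applying (18) conditionally on $\mathbf Y$ and using Jensen's inequality, we obtain
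$$\mathsf H(B\mid\mathbf Y)\le\pi\kappa+G_K(d)+2q\le\pi\kappa+2d\ln\Lambda+2d+2q.$$

It remains to estimate $\kappa$. We have $\sigma\le2$ and $K/\Lambda\le d$. The term $\beta\sqrt K/\Lambda$ is at most $d$ if $\beta\le1$, and at most $\omega\beta\sqrt K$ otherwise. Thus $\kappa\le3d+2\omega\beta\sqrt K$, and
$$\ln|\mathcal F|=\mathsf H(B)\le2\pi\omega\beta\sqrt K+d\left(3\pi+2+\tfrac72\ln\Lambda\right)+2q.$$
This implies the stated bound. ∎

---

¹ The case $n=\infty$ is included. There $\mathbf g$ is a sequence of independent standard normal variables, $\langle\mathbf g,\mathbf x\rangle$ is the almost surely convergent series, and $\mathbf b$ is the $\mathsf Q$-mean of the component of $\mathbf g$ in the span of the sample. Lemma 3 uses only Fubini's theorem, and every other Gaussian computation involves finitely many vectors.

## References

[1] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony, "Structural risk minimization over data-dependent hierarchies," *IEEE Transactions on Information Theory*, vol. 44, no. 5, pp. 1926–1940, 1998.

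[2] A. Grønlund, L. Kamma, and K. G. Larsen, "Near-tight margin-based generalization bounds for support vector machines," in *International Conference on Machine Learning*, 2020.

[3] K. G. Larsen and N. Schalburg, "Tight generalization bounds for large-margin halfspaces," arXiv:2502.13692, 2025.

[4] V. Vapnik, *Statistical Learning Theory*. New York: Wiley, 1998.

[5] V. Vapnik and O. Chapelle, "Bounds on error expectation for support vector machines," *Neural Computation*, vol. 12, no. 9, pp. 2013–2036, 2000.

[6] S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845, 2026.

[7] D. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, vol. 37, pp. 355–363, 1999.

[8] P. Ruján, "Playing billiards in version space," *Neural Computation*, vol. 9, no. 1, pp. 99–122, 1997.

[9] R. Herbrich, T. Graepel, and C. Campbell, "Bayes point machines," *Journal of Machine Learning Research*, vol. 1, pp. 245–279, 2001.

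[10] R. Gilad-Bachrach, A. Navot, and N. Tishby, "Bayes and Tukey meet at the center point," in *Conference on Learning Theory*, 2004.

[11] J. Bernstein, A. Farhang, and Y. Yue, "Kernel interpolation as a Bayes point machine," arXiv:2110.04274, 2021.

[12] R. Herbrich and T. Graepel, "A PAC-Bayesian margin bound for linear classifiers," *IEEE Transactions on Information Theory*, vol. 48, no. 12, pp. 3140–3150, 2002.

[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.

[14] J. Langford, M. Seeger, and N. Megiddo, "An improved predictive accuracy bound for averaging classifiers," in *International Conference on Machine Learning*, 2001.

[15] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Conference on Learning Theory*, 2020.

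[16] K. Bezdek and R. Schneider, "Covering large balls with convex sets in spherical space," *Beiträge zur Algebra und Geometrie*, vol. 51, no. 1, pp. 229–235, 2010.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken: Wiley, 2006.
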